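# Distributed adaptive control for stochastic large regression models: a universal regulator and sharp regret laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive tracking for a network of $n$ agents governed by an unknown ARX($\infty$) model with $m$ inputs and $m$ outputs. We construct one distributed controller that is almost surely stable and optimal for every minimum-phase plant with absolutely summable coefficients. It needs no excitation condition and no knowledge of the input gain, the size or decay of the coefficients, or the noise variance $\sigma^2$. The accumulated regret of the network is always $o(\sqrt{t\log t})$, and it is $O((nt)^{1/(2s)})$ for coefficients of order $q^{-s}$. For coefficients of order $\lambda^q$, the regulation regret is at most $(1+o(1))\,m^2\sigma^2\log^2t/(4\log\lambda^{-1})$, and the tracking regret is at most twice this. Under Gaussian noise no controller, even a centralized one, can improve these rates or the last two constants. The input is chosen through Borsuk's theorem so that a family of sequential tests makes essentially no total gain.

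## I. Introduction

A linear plant with long memory is described by infinitely many parameters. A regulator for it must learn more and more of them, using data that its own mistakes may have destabilized. Two questions arise. Can a single regulator handle all such plants? If so, what does the learning cost?

For estimation, Guo, Huang and Hannan [2] analyzed least squares with increasing lags in ARX($\infty$) models. Gan, Xie, Liu and Zhang [1] developed a distributed theory for absolutely summable parameters; see also [3]. With adaptive control as their stated purpose, they bounded the "synchronized" prediction regret by $O(\log^{3\alpha+1}t)$, $\alpha>1$ [1, Theorem 5.5]. That bound assumes geometric decay and bounded regressors. In closed loop, however, the size of the regressors is part of what must be proved, and [1] leaves the control problem open.

For finite-order plants, the self-tuning problem of Åström and Wittenmark [4] is well understood. Stability and optimality were proved in [5], [6]. Lai [7], Lai and Wei [8] and Guo [9] established the logarithm law, by which each effective parameter costs $\sigma^2\log t$. Liu [10] recently obtained this law for ordinary least squares with an unknown gain. Praly, Lin and Kumar [11] and Li [12] allow small unmodeled dynamics, for which they prove stability but not vanishing average regret. Boveiri and Mohajerin Esfahani [13] treat high but finite dimension.

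Related rates are known in online learning. The rate $\sqrt{t\log(\text{dimension})}$ is classical for prediction over $\ell^1$ balls [14], and Xu [15] finds $\sqrt{t\log t}$ for competing with an $\ell^1$ ball of disturbance-response policies. Aggarwal [16] shows that infinite-memory logistic prediction with a given coefficient envelope $a_q$ costs about $\sum_q\log(1+ta_q^2)$. To our knowledge, neither a universal optimal regulator nor sharp regret laws were available for unknown, possibly unstable ARX($\infty$) plants.

The main contributions are as follows.

- **Universality.** One controller stabilizes every minimum-phase plant in the summable class of [1], with regret $o(\sqrt{t\log t})$ however slowly the coefficients decay (Theorem 5.1).
- **Regret laws.** The same controller adapts to polynomial, stretched-exponential and geometric decay. Geometric decay gives a squared-logarithm law, in which the whole network pays the leading constant of a single agent (Theorem 5.2).
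- **Optimality.** Matching almost sure lower bounds hold for all controllers (Theorem 5.3).

Several ideas are borrowed. Neutralizing a mixture of betting strategies is the method of defensive forecasting [17], [18]; here the forecast is the prescribed reference, and the input is solved for. The finite-mistake stability argument is in the spirit of Yakubovich's method [19]. The upper bounds use description lengths as in [20] and Maurey's random rounding. The lower bounds use a change of measure in the manner of Rissanen [21].

Section II formulates the problem and Section III gives the controller. Section IV states the assumptions and key lemmas, which are proved in the appendices. Section V contains the main results, and Section VI concludes.

## II. Problem Formulation

### A. Notation and two classical results

We write $\|\cdot\|$ for the Euclidean or operator norm. For a vector, a matrix or a matrix power series, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the $\ell^1,\ell^2,\ell^\infty$ norms of the list of all its scalar entries. The $\iota$-th coordinate of $x$ is $x^{[\iota]}$, and $[x]_c$ clips each coordinate to $[-c,c]$.

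Time–agent pairs $\nu=(k,i)$ are ordered lexicographically. The symbol $\sum_\nu^t$ denotes summation over $0\le k<t$ and $1\le i\le n$. Signals vanish at negative times, $z$ is the backward shift, and $|x|_t^2=\sum_\nu^t\|x_\nu\|^2$. Young's inequality gives $|X(z)x|_t\le\|X\|_1|x|_t$.

**Lemma 2.1 (Wiener–Gelfand [22]).** Let $c\ge0$ and $0<\gamma<1$. Suppose $f(z)=\sum_{q\ge0} f_qz^q$ has no zero in $|z|\le1$ and $\sum_q|f_q|\exp(cq^\gamma)<\infty$. Then the coefficients of $1/f$ satisfy the same summability condition.

**Lemma 2.2 (Borsuk [23, §4]).** Let $F:\mathbb R^m\to\mathbb R^m$ be continuous. Suppose that on some sphere centered at $0$, $F(u)\ne0$ and $F(-u)$ is never a positive multiple of $F(u)$. Then $F$ has a zero.

### B. Graph theory

The agents communicate over digraphs $\mathcal G_k$, $k\ge0$. The sequence is *$L$-jointly connected* if $\mathcal G_{jL}\cup\dots\cup\mathcal G_{(j+1)L-1}$ is strongly connected for each $j\ge0$. In that case a message that everyone forwards reaches all agents within $nL$ steps.

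### C. Control model

As in [1, Example 2.1], agent $i$ obeys
$$y_{k+1,i}=\sum_{q\ge1}(A_qy_{k+1-q,i}+B_qu_{k+1-q,i})+w_{k+1,i}=\Theta^\top\varphi_{k,i}+w_{k+1,i},\qquad k\ge0, \tag{1}$$
with $y_{k,i},u_{k,i}\in\mathbb R^m$ and $y_{0,i}=w_{0,i}=0$. Here
$$\Theta^\top=[A_1,B_1,A_2,B_2,\dots],\qquad \varphi_{k,i}=\mathrm{col}(y_{k,i},u_{k,i},y_{k-1,i},u_{k-1,i},\dots).$$
Put $A(z)=\sum_q A_qz^{q-1}$ and $B(z)=\sum_q B_qz^{q-1}$. We number the scalar entries $\Theta_1,\Theta_2,\dots$ row by row. Only the first $2m^2t$ of them act before time $t$.

Let $r_{k,i}$ be the target for $y_{k+1,i}$. The targets are deterministic and uniformly bounded, and each agent knows its own. For $\nu=(k,i)$ write $\omega_\nu=w_{k+1,i}$, and define the control error and the *accumulated regret* by
$$e_\nu=\Theta^\top\varphi_\nu-r_\nu,\qquad R_t=|e|_t^2.$$
Then
$$y=z(r+e)+w,\qquad Ay+Bu=r+e. \tag{2}$$
For martingale difference noise with bounded conditional variance, the martingale strong law [24, Lemma 2] gives
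$$\textstyle\sum_\nu^te_\nu^\top\omega_\nu=o(R_t)+O(1)\quad\text{a.s.} \tag{3}$$
So the tracking cost $\sum_\nu^t\|y_{k+1,i}-r_\nu\|^2$ exceeds the unavoidable $\sum_\nu^t\|\omega_\nu\|^2$ by $(1+o(1))R_t+O(1)$. Tracking is *optimal* when $R_t=o(t)$.

## III. Distributed control algorithm

Each candidate model bets on the next tracking error. If the control is poor, models close to $\Theta$ win. The controller therefore chooses an input at which the capital-weighted bets cancel.

**Models.** Let $\mu(x)\propto x^{-1}(1+\log x)^{-2}$ be a probability on the positive integers. Draw $N$, $J+1$, $g_1,\dots,g_J$ and $n_1,\dots,n_J$ independently from $\mu$. Let $\Gamma\in\mathbb R^{\infty\times m}$ have the entry $\pm n_l/\sqrt N$, with a fair sign, at position $g_1+\dots+g_l$, and zeros elsewhere. Let $\pi$ be the law of $\Gamma$, and put $\ell(\Gamma)=\log(1/\pi(\Gamma))$. The set $\mathcal C$ of possible values is countable and dense in $\ell^1$.

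**Normalization.** Define
$$d_k=2m+\log^{2/3}(k+1),\qquad \rho_\nu=\max\{d_k,\|\varphi_\nu\|_\infty\},$$
$$\hat e_\nu(\Gamma)=\frac{d_k}{\rho_\nu}(\Gamma^\top\varphi_\nu-r_\nu),\qquad \xi_\nu=\Big[\frac{d_k}{\rho_\nu}(y_{k+1,i}-r_\nu)\Big]_{d_k}.$$
Both $\rho_\nu$ and $\hat e_\nu(\Gamma)$ are continuous functions of the current input.

**Coarse tests.** These are local, and they detect large errors. Let $h$ be the odd function with $h(x)=\min\{1,\max\{0,x-2\}\}$ for $x\ge0$. For $b=(\Gamma,\delta,\iota)$ with $\Gamma\in\mathcal C$, $\delta\in\{2^{-1},2^{-2},\dots\}$ and $1\le\iota\le m$, the stake is
$$v_\nu(b)=\frac{\delta}{4d_k}\,h\Big(\frac{\hat e_\nu^{[\iota]}(\Gamma)}{\delta d_k}\Big)\mathbf 1_\iota, \tag{4}$$
where $\mathbf 1_\iota$ is the $\iota$-th unit vector.

**Fine tests.** These use the data of the whole network. Fix a positive probability $\pi'$ on the positive rationals. For $\alpha=(\Gamma,\kappa)$, with weight $\pi(\alpha)=\pi(\Gamma)\pi'(\kappa)$, the stake and the score are
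$$v_\nu(\alpha)=[\kappa\hat e_\nu(\Gamma)]_{d_k^{-4}},\qquad \psi_\nu(\alpha)=\log\Big(1+v_\nu(\alpha)^\top\xi_\nu-\frac{\|v_\nu(\alpha)\|^2}{d_k}\Big). \tag{5}$$
The last term is a fee that will absorb the effect of communication delay. Note that $|\psi_\nu(\alpha)|\le4md_k^{-3}$.

Agents forward the records $(u_{l,j},r_{l,j},y_{l+1,j})$ that they hold. Thus agent $i$ holds an initial segment of every agent's history. Let $\hat T_\nu(\alpha)$ be the sum of the scores of all records it holds at time $k$. The fine tests are pooled into one additional test, labeled $b=0$, with stake
$$v_\nu(0)=\sum_\alpha\hat p_\nu(\alpha)v_\nu(\alpha),\qquad \hat p_\nu(\alpha)\propto\pi(\alpha)\exp\hat T_\nu(\alpha). \tag{6}$$

> **Algorithm 1 (agent $i$).**
>
> **Initialization.** Set $M_{0,i}(0)=1$ and $M_{0,i}(\Gamma,\delta,\iota)=\pi(\Gamma)\delta/m$.
>
> For $k=0,1,\dots$, with $\nu=(k,i)$:
>
> **Step 1.** Exchange records with the neighbors and form $\hat p_\nu$.
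>
> **Step 2.** Regard $F_\nu(u)=\sum_bM_\nu(b)v_\nu(b)$, including $b=0$, as a function of the current input $u$. Apply the first $u$, in a fixed enumeration of $\mathbb Q^m$, for which $\|F_\nu(u)\|_1<2^{-k}/d_k$.
>
> **Step 3.** Observe $y_{k+1,i}$ and set $M_{k+1,i}(b)=M_\nu(b)\,(1+v_\nu(b)^\top\xi_\nu)$ for all $b$.

## IV. Preliminary

### A. Assumptions

**Assumption 4.1.** $\|\Theta\|_1<\infty$, and $\det B(z)\ne0$ for $|z|\le1$.

**Assumption 4.2.** The digraphs are $L$-jointly connected for some $L$.

**Assumption 4.3.** The noise is adapted to a filtration $\{\mathscr F_k\}$. Given $\mathscr F_k$, the vectors $w_{k+1,1},\dots,w_{k+1,n}$ are independent, with mean zero and covariance at most $\sigma^2I_m$, where $\sigma>0$. Moreover, $\|w_{k,i}\|=o(\log^{2/3}k)$ a.s.

**Remark 4.1.** The plant may be open-loop unstable, and the noise may be bounded, Gaussian or degenerate. If the noises of different agents are dependent, each agent can run the algorithm alone, and the results apply to it with $n=1$.

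**Remark 4.2.** Let $T_\nu=\sum_{\nu'<\nu}\psi_{\nu'}$. The sum $\hat T_\nu$ misses only scores from times $k-nL,\dots,k$, so
$$\sup_\alpha|\hat T_\nu(\alpha)-T_\nu(\alpha)|=O(d_k^{-3}). \tag{7}$$
This is the only property of the network that we use.

### B. Key Lemmas

Assumptions 4.1–4.3 are in force in Lemmas 4.1–4.5. Constants in $O(\cdot)$ may depend on the sample path. Put $\mathscr H_\nu=\mathscr F_k\vee\sigma(w_{k+1,j}:j<i)$.

**Lemma 4.1.** The input in Step 2 exists and is $\mathscr F_k$-measurable. All capitals are positive, and $\sum_bM_\nu(b)\le4$.

**Lemma 4.2.** Let $\varpi$ be a positive probability on a countable set. For each element $b$, let the vectors $f_\nu(b)$ and the matrices $G_\nu(b)\ge0$ be $\mathscr H_\nu$-measurable, with $\|f_\nu\|\le d_k^{-1}$ and $\operatorname{tr}G_\nu\le d_k^{-2}$. For each $\varepsilon>0$ there is a.s. a finite $C$ such that, for all $b$ and $t$,
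$$\textstyle\sum_\nu^t\omega_\nu^\top G_\nu\omega_\nu\le(1+\varepsilon)\sigma^2\sum_\nu^t\operatorname{tr}G_\nu+C\log(2/\varpi(b)), \tag{8}$$
$$\textstyle\big|\sum_\nu^tf_\nu^\top\omega_\nu\big|\le\varepsilon\sum_\nu^t\|f_\nu\|^2+C\log(2/\varpi(b)). \tag{9}$$

Call $\Gamma\in\mathcal C$ *$(\delta,t)$-accurate* if $\|(\Gamma-\Theta)^\top\varphi_\nu\|_\infty\le\delta\rho_\nu$ for all $\nu$ with $k<t$. This holds for every $t$ if $\|\Gamma-\Theta\|_1\le\delta$. Let $\ell_t^*$ be the least value of $\ell$ among the $(d_t^{-6},t)$-accurate models, and set
$$\Delta_t=d_t^2(\ell_t^*+\log d_t)\log d_t.$$
In particular, $\log t=O(\Delta_t)$.

**Lemma 4.3.** Almost surely $\|\varphi_\nu\|_\infty+\|e_\nu\|=o(d_k)$. Hence, for all large $k$ and all $\Gamma$,
$$\rho_\nu=d_k,\qquad \xi_\nu=e_\nu+\omega_\nu=o(d_k),\qquad \hat e_\nu(\Gamma)=e_\nu+(\Gamma-\Theta)^\top\varphi_\nu. \tag{10}$$
Moreover, for each $\kappa>0$,
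$$\textstyle\sum_\nu^t\|e_\nu\|^2\,1\{\kappa\|e_\nu\|_\infty>d_k^{-4}\}=O(\Delta_t)\quad\text{a.s.} \tag{11}$$

**Lemma 4.4.** Let $Q_t$ be deterministic, finitely supported probabilities on $\mathcal C$. For each $\varepsilon>0$, a.s.,
$$\textstyle R_t\le(2\sigma^2+\varepsilon)\,\mathbb E_{Q_t}\ell(\Gamma)+3\,\mathbb E_{Q_t}\sum_\nu^t\|(\Gamma-\Theta)^\top\varphi_\nu\|^2+O(\Delta_t).$$

To make this bound explicit, take any deterministic summable $\Theta'$ and deterministic positive integers $N=N_t=O(t)$. With $x_j=\sqrt N|\Theta'_j|$ and sums over $j\le2m^2t$, define
$$H=\sum_j\log(1+x_j),\qquad K=\sum_j\min(1,x_j),\qquad S=\inf_{p\ge1}\Big\{p+\sum_j\min(1,x_j)\log(3+j/p)\Big\}.$$
Note that $K\le S$. Let $E_t=|y|_t^2+|u|_t^2$.

**Lemma 4.5.** For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $\sigma$, such that a.s.
$$\textstyle R_t\le(2\sigma^2+\varepsilon)H+C_\varepsilon S+3KE_t/N+3\sum_\nu^t\|(\Theta'-\Theta)^\top\varphi_\nu\|^2+O(\Delta_t). \tag{12}$$
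One always has $\Delta_t=O(\log^{12}t)$. One has $\Delta_t=o(\log^{3/2}t)$ if
$$\|A_q\|+\|B_q\|=O(\exp(-cq^\gamma))\quad\text{for some }c>0,\ 0<\gamma\le1. \tag{13}$$

The last lemma concerns an *arbitrary controller*. By this we mean that all inputs at time $k$ are measurable functions of an independent random seed and of all agents' outputs up to time $k$.

Below, $X$ and $X'$ denote $m\times m$ matrix polynomials. The reference is *rich* if there is $c_0>0$ such that $|Xr|_t^2\ge c_0t\|X\|_2^2$ for all large $t$ and all $X$ of degree at most $t^{1/4}$. Almost every realization of independent random signs is rich (Appendix E).

Given positive integers $p_t$, call the data up to time $t$ *regular* if $|y|_t\le t$ and
$$|Xy|_t^2\ge\tfrac14\sigma^2nt\,\|X\|_2^2 \tag{14}$$
for all $X$ of degree at most $t/2$ with at most $p_t$ nonzero coefficients. If the reference is rich and $p_t=\lfloor t^{1/4}\rfloor$, we also require
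$$|Xy+X'r|_t^2\ge\tfrac1{10}\min(c_0,\sigma^2)\,t\,(\|X\|_2^2+\|X'\|_2^2) \tag{15}$$
for all $X,X'$ of degree less than $p_t$.

**Lemma 4.6.** Let the noises be i.i.d. $\mathcal N(0,\sigma^2I_m)$, and fix an arbitrary controller and a probability $\Pi$ on plants. Suppose that, along an infinite set of times,
$$p_t=o(\sqrt{t/\log t}),\qquad p_t\beta_t=o(t),\qquad \log t=o(\beta_t).$$
Define the data-dependent set $\mathcal S_t=\{(A',B'):|A'y+B'u-r|_t^2\le\beta_t\}$. Suppose that for some $\varepsilon>0$, all large such $t$ and all regular data,
$$\log(1/\Pi(\mathcal S_t))\ge(1+\varepsilon)\beta_t/(2\sigma^2). \tag{16}$$
Then for $\Pi$-almost every plant, a.s., $R_t>\beta_t$ for all large such $t$.

## V. Main Results

### A. Stability and optimality

**Theorem 5.1.** Under Assumptions 4.1–4.3, Algorithm 1 gives, almost surely,
$$\|y_{k,i}\|+\|u_{k,i}\|=o(\log^{2/3}k),\qquad \limsup_{t\to\infty}\frac{E_t}{nt}\le C_0,\qquad R_t=o(\sqrt{t\log t}).$$
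The constant $C_0$ depends only on the plant, $\sigma$ and $\sup_\nu\|r_\nu\|$.

*Proof.* The first claim is Lemma 4.3. It implies $E_t=O(td_t^2)$.

Apply (12) with $\Theta'=\Theta$ and $N=\lceil t/\log t\rceil$. Each term of $H/\sqrt N$ and of $K/\sqrt N$ tends to zero and is at most $|\Theta_j|$. Hence $H+K=o(\sqrt N)$ by dominated convergence. The choice $p=1$ gives $S=o(\sqrt N\log t)$. Therefore
$$R_t=o(\sqrt{t\log t})\,(1+E_t/t), \tag{17}$$
and in particular $R_t=o(t)$.

Next apply (8) to the family indexed by $t\ge1$, with $\varpi(t)=1/(t^2+t)$ and $G_\nu=1\{k<t\}I_m/(md_t^2)$. It gives $\sum_\nu^t\|\omega_\nu\|^2\le2m\sigma^2nt+o(t)$. Lemma 2.1 with $c=0$, applied to $\det B$, gives $\|B^{-1}\|_1<\infty$. By (2), $E_t$ is then at most a plant-dependent multiple of $|r|_t^2+R_t+|w|_t^2$. This proves the second claim, and (17) yields the third. ∎

### B. Regret analysis

For $c,\gamma$ as in (13), put
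$$P_t=\Big(\frac{\log t}{2c}\Big)^{1/\gamma},\qquad \Lambda_t=\int_0^{P_t}(\log t-2cq^\gamma)\,dq=\frac{\gamma}{\gamma+1}\,P_t\log t.$$
Thus $P_t$ is the lag at which the coefficient bound reaches $t^{-1/2}$.

**Theorem 5.2.** Under Assumptions 4.1–4.3, Algorithm 1 satisfies the following almost surely.

(i) If $\|A_q\|+\|B_q\|=O(q^{-s})$ with $s>1$, then $\limsup R_t/(nt)^{1/(2s)}\le C_1$. The constant $C_1$ is deterministic and does not depend on $n$ or on the graphs.

(ii) If (13) holds, then $\limsup R_t/\Lambda_t\le2m^2\sigma^2$.

(iii) If (13) holds and $r\equiv0$, then $\limsup R_t/\Lambda_t\le m^2\sigma^2$.

*Proof.* Take $N=nt$ in (12). By Theorem 5.1, eventually $3KE_t/N\le3(C_0+1)S$.

(i) Take $\Theta'=\Theta$ and $p=N^{1/(2s)}$. Then $x_j\le C(p/j)^s$, where $C$ depends only on the plant. The functions $\log(1+Cx^{-s})$ and $\min(1,Cx^{-s})\log(3+x)$ are integrable on $(0,\infty)$. Comparing the sums with integrals gives $H+S\le C'p$, and (i) follows.

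(ii) Take $\Theta'=\Theta$ and $p=P_t$. The $2m^2$ entries of lag $q$ satisfy $x_j\le C\sqrt t\exp(-cq^\gamma)$.

For $q>2P_t$ this is at most $C\exp(-c(1-2^{-\gamma})q^\gamma)$, so these lags contribute $O(1)$ to $H$ and $S$. The remaining lags contribute $O(P_t)$ to $S$, and those with $P_t<q\le2P_t$ contribute $O(P_t)$ to $H$. For $q\le P_t$,
$$\log(1+x_j)\le\tfrac12(\log t-2cq^\gamma)+O(1).$$
Hence $H\le m^2\Lambda_t+O(P_t)$ and $S=O(P_t)$. Since $P_t+\Delta_t=o(\Lambda_t)$, letting $\varepsilon\downarrow0$ proves (ii).

(iii) We replace $\Theta$ by a model with the same optimal feedback but only finitely many input coefficients. Fix $0<c'<c$. Let $\mathcal W$ be the algebra of power series with $\sum_q|f_q|\exp(c'q^\gamma)<\infty$. It contains the entries of $A$ and $B$.

There is a real polynomial $\chi$, without zeros in $|z|\le1$, such that $\chi B^{-1}$ has entries in $\mathcal W$. If $\gamma<1$, take $\chi=1$ and use Lemma 2.1. If $\gamma=1$, then $\det B$ is analytic in $|z|<\exp c$. Let $\chi$ have the same zeros as $\det B$, with multiplicity, in $|z|\le\exp c'$. Then $\chi/\det B$ is analytic near that closed disc, so it lies in $\mathcal W$.

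Let $W$ be a Taylor truncation of $B/\chi$, and put $U=W\chi B^{-1}$. Since $U-I=(W-B/\chi)\chi B^{-1}$, we can arrange $\|U-I\|_1\le\eta$ for any given $\eta>0$. Let $\Theta'$ correspond to the pair $(UA,UB)$. As $r=0$, (2) gives $\Theta'^\top\varphi=Ue$. Therefore
$$\textstyle\sum_\nu^t\|(\Theta'-\Theta)^\top\varphi_\nu\|^2\le\eta^2R_t.$$

Now $UB=\chi W$ is a polynomial, so it contributes $O(\log t)$ to $H$. The series $UA$ has entries in $\mathcal W$, and it has $m^2$ entries per lag. The computation in (ii), with $c'$ in place of $c$, gives $H\le\frac12m^2(c/c')^{1/\gamma}\Lambda_t+O(P_t)$ and $S=O(P_t)$. By (12),
$$(1-3\eta^2)R_t\le(\sigma^2+\varepsilon/2)\,m^2(c/c')^{1/\gamma}\Lambda_t+o(\Lambda_t).$$
Let $\eta,\varepsilon\downarrow0$ and $c'\uparrow c$ along sequences. ∎

### C. Lower bounds

For a positive summable sequence $a_q$, define two distributions on plants. Under $\Pi_1$, $B(z)=I$ and the entries of each $A_q$ are uniform on $[-a_q,a_q]$. Under $\Pi_2$, $B_1=I$ and the entries of $A_q$ ($q\ge1$) and $B_q$ ($q\ge2$) are uniform on $[-a_q,a_q]$. All random entries are independent.

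**Theorem 5.3.** Let the noises be i.i.d. $\mathcal N(0,\sigma^2I_m)$. Fix any bounded reference and an arbitrary controller, which may be designed with knowledge of $\sigma$, $\Pi_1$ and $\Pi_2$.

(i) For every positive sequence $\epsilon_t\to0$, there is a plant with $B=I$ and $\sum_q\|A_q\|\le1$ for which $\limsup R_t/(\epsilon_t\sqrt{t\log t})=\infty$ a.s.

(ii) Let $a_q=aq^{-s}$ with $s>1$. For $\Pi_1$-almost every plant, $\liminf R_t/(nt)^{1/(2s)}\ge\sigma^2(a^2/600)^{1/(2s)}$ a.s.

(iii) Let $a_q=a\exp(-cq^\gamma)$ with $0<\gamma\le1$. For $\Pi_1$-almost every plant, $\liminf R_t/\Lambda_t\ge m^2\sigma^2$ a.s.

(iv) Let $a_q$ be as in (iii) with $a$ sufficiently small, and let the reference be rich. Then $\Pi_2$-almost every plant satisfies Assumption 4.1 and $\liminf R_t/\Lambda_t\ge2m^2\sigma^2$ a.s.

*Proof.* We verify (16) in each case. The growth conditions of Lemma 4.6 are immediate from the choices of $p_t$ and $\beta_t$ below.

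Suppose two plants in $\mathcal S_t$ have $B=I$ and differ by a polynomial $X$ that is admissible in (14). Then $|Xy|_t\le2\sqrt{\beta_t}$, so on regular data
$$\|X\|_2^2\le16\beta_t/(\sigma^2nt). \tag{18}$$

(i) Choose times with $t_1\ge16$, $t_{j+1}\ge16t_j$ and $\epsilon_{t_j}\le4^{-j}$. Put $s_j=\lfloor2^{-j}\sqrt{t_j/\log t_j}\rfloor$, which tends to infinity. Independently for each $j$, choose a uniformly random set of $s_j$ lags in $(t_j/4,t_j/2]$. On these lags set $A_q=\sqrt{(\log t_j)/t_j}\,I$. All other $A_q$ are zero, so $\sum_q\|A_q\|\le1$.

At $t=t_j$ take $p_t=2s_j$ and $\beta_t=\sigma^2s_j(\log t)/16$. Condition on the other blocks. By (18), two lag sets giving plants in $\mathcal S_t$ have symmetric difference of size at most $s_j$, so they share at least $s_j/2$ lags. Hence, for large $j$,
$$\Pi(\mathcal S_t)\le2^{s_j}(5s_j/t)^{s_j/2}\le t^{-s_j/5}.$$
This gives (16). Finally, $\beta_t/(\epsilon_t\sqrt{t\log t})\to\infty$ along the times $t_j$.

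For the other parts we use a volume bound. A ball of radius $\varrho$ in $\mathbb R^D$ has volume at most $(18\varrho^2/D)^{D/2}$. So under the uniform law on a box with half-widths $\bar a_1,\dots,\bar a_D$, a set of diameter at most $\varrho$ satisfies
$$\log\frac1{\text{probability}}\ge\frac12\sum_{j\le D}\log\frac{D\bar a_j^2}{5\varrho^2}. \tag{19}$$

(ii) Take $p_t=\lfloor(a^2nt/600)^{1/(2s)}\rfloor$ and $\beta_t=\sigma^2p_t$, and condition on the lags beyond $p_t$. By (18), we may use (19) with $D=m^2p_t$ and $\varrho^2=16p_t/(nt)$. Every logarithm is at least $\log7.5>2$. The right side is therefore at least $\beta_t/\sigma^2$.

(iii) Fix $0<\eta<1$. Take $p_t=\lfloor t^{1/4}\rfloor$ and $\beta_t=(1-\eta)m^2\sigma^2\Lambda_t$, and condition on the lags beyond $P_t$. Now $D=m^2\lfloor P_t\rfloor$, and $D/\varrho^2$ has order $t/\log t$. The right side of (19) is
$$\frac{m^2}2\sum_{q\le P_t}(\log t-2cq^\gamma)-O(P_t\log\log t)=(1-o(1))\frac{m^2}2\Lambda_t. \tag{20}$$
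This gives (16). Let $\eta\downarrow0$.

(iv) Keep $p_t$ and double $\beta_t$. The norm $\|X\|_*=\sum_{q\ge0}\|X_q\|_1\exp(cq^\gamma/2)$ is submultiplicative. For small $a$, every plant in the box satisfies $\|B-I\|_*\le1/2$. It is then minimum phase, and $\|A\|_*$ and $\|B^{-1}\|_*$ are bounded uniformly over the box.

Take $(A,B)$ and $(A',B')$ in the box and in $\mathcal S_t$, with residuals $e=Ay+Bu-r$ and $e'=A'y+B'u-r$. Put $U=B'B^{-1}$, $X=A'-UA$ and $X'=U-I$. Eliminating $u$ gives
$$Xy+X'r=e'-Ue,$$
so $|Xy+X'r|_t=O(\sqrt{\beta_t})$. The parts of $X$ and $X'$ of degree at least $p_t$ have $\ell^1$ norm $O(t^{-2})$, uniformly over the box. Since $|y|_t\le t$, inequality (15) yields $\|X\|_2+\|X'\|_2=O(\sqrt{\beta_t/t})$.

Now $B'-B=X'B$ and $A'-A=X+X'A$. So the part of $\mathcal S_t$ in the box has $\ell^2$ diameter $O(\sqrt{\beta_t/t})$, with a deterministic constant. Apply (19) to the $m^2(2\lfloor P_t\rfloor-1)$ free entries of lag at most $P_t$. As in (20), the right side is $(1-o(1))m^2\Lambda_t$. This gives (16), and we let $\eta\downarrow0$. ∎

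Theorems 5.2 and 5.3 together give the infinite-order counterpart of the logarithm law.

**Corollary 5.1.** Let Assumption 4.2 hold, let the noises be i.i.d. $\mathcal N(0,\sigma^2I_m)$, and let $a_q=a\lambda^q$ with $0<\lambda<1$. For $r\equiv0$ and $\Pi_1$-almost every plant, Algorithm 1 gives
$$\lim_{t\to\infty}\frac{R_t}{\log^2t}=\frac{m^2\sigma^2}{4\log(1/\lambda)}\quad\text{a.s.}$$
For a rich reference, small $a$ and $\Pi_2$-almost every plant, the limit is twice as large. In both cases no controller has a smaller lower limit, except on a null set of plants.

## VI. Concluding Remarks

Absolute summability and minimum phase suffice for self-tuning control of an infinite-order plant. One distributed controller attains the optimal regret order for summable and for polynomially decaying coefficients, and the optimal constant for stretched-exponential and geometric decay.

These results describe what feedback can achieve asymptotically. Algorithm 1 mixes countably many tests and is not computationally efficient, and its transient may be very long. For finite-order plants our bounds give only $o(\log^{3/2}t)$, so they do not replace the classical logarithm law. An efficient implementation, finite-time bounds and the exact constant under polynomial decay are left open.

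## Appendix A. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Every stake satisfies $|v_\nu(b)^\top\xi_\nu|\le1/8$, so the capitals stay positive. The total capital of an agent starts at $2$. At time $k$ it changes by $F_\nu^\top\xi_\nu\le2^{-k}$, so it stays at most $4$.

It remains to show inductively that Step 2 is feasible. The stakes are continuous in $u$ and uniformly bounded, so $F_\nu$ is continuous. Since $\rho_\nu(u)=\rho_\nu(-u)\ge\|u\|_\infty$, for each $\Gamma$ we have
$$\hat e_\nu(\Gamma;u)+\hat e_\nu(\Gamma;-u)=\frac{2d_k}{\rho_\nu(u)}\big(\Gamma^\top\varphi_\nu|_{u=0}-r_\nu\big)\to0\qquad(\|u\|\to\infty).$$
The stakes in (4) and (5) are odd Lipschitz functions of $\hat e_\nu$. The weights $M_\nu$ and $\hat p_\nu$ do not depend on $u$. Dominated convergence gives $F_\nu(u)+F_\nu(-u)\to0$ as $\|u\|\to\infty$.

Suppose that $\inf_u\|F_\nu(u)\|>0$. Then on a large sphere $F_\nu(-u)$ cannot be a positive multiple of $F_\nu(u)$. Lemma 2.2 produces a zero, which is a contradiction. So the infimum is zero, and by continuity a suitable rational input exists. Taking the first one is a measurable choice. ∎

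*Proof of Lemma 4.2.* Given $\mathscr H_\nu$, the vector $\omega_\nu$ has mean zero and covariance at most $\sigma^2I$. Hence
$$\sum_b\varpi(b)\prod_\nu(1+\omega_\nu^\top G_\nu\omega_\nu)\exp(-\sigma^2\operatorname{tr}G_\nu)$$
is a nonnegative supermartingale, and so it is a.s. bounded. Each product is therefore at most $C/\varpi(b)$.

Also $\omega_\nu^\top G_\nu\omega_\nu\le\|\omega_\nu\|^2/d_k^2\to0$ uniformly in $b$. Take logarithms and use $x\le(1+\varepsilon)\log(1+x)$ for small $x\ge0$. The finitely many early terms are bounded uniformly in $b$. This proves (8).

For (9), use the inequality $\exp(x-x^2/2)\le1+x+x^2/2$, as in [25]. For each real $\eta$ it shows that
$$\sum_b\varpi(b)\exp\sum_\nu\Big(\eta f_\nu^\top\omega_\nu-\frac{\eta^2}2\big((f_\nu^\top\omega_\nu)^2+\sigma^2\|f_\nu\|^2\big)\Big)$$
is a nonnegative supermartingale. Bound it as before, apply (8) with $G_\nu=f_\nu f_\nu^\top$, and take $\eta$ small and of either sign. ∎

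## Appendix B. Proof of Lemma 4.3

*1) Counting large errors.* Let $\Gamma$ be $(\delta,t)$-accurate and let $b=(\Gamma,\delta,\iota)$. Write $h_\nu$ for the value of $h$ in (4). For $k<t$, the argument of $h$ differs from $e_\nu^{[\iota]}/(\delta\rho_\nu)$ by at most $1$. Consequently:

- if $h_\nu\ne0$, then $e_\nu^{[\iota]}$ has the sign of $h_\nu$ and $|e_\nu^{[\iota]}|\ge\delta\rho_\nu$;
- if $|e_\nu^{[\iota]}|\ge4\delta\rho_\nu$, then $|h_\nu|=1$.

For all $k$ beyond a time that does not depend on $b$, we have $\|\omega_\nu\|\le\rho_\nu/2$. Since clipping is monotone and $\delta\le1/2$,
$$v_\nu(b)^\top\xi_\nu=\frac{\delta h_\nu}4\Big[\frac{e_\nu^{[\iota]}+\omega_\nu^{[\iota]}}{\rho_\nu}\Big]_1\ge\frac{\delta^2|h_\nu|}4+f_\nu^\top\omega_\nu,\qquad f_\nu=\frac{\delta h_\nu}{4\rho_\nu}\mathbf 1_\iota.$$
Both $(v_\nu(b)^\top\xi_\nu)^2$ and $\|f_\nu\|^2$ are at most $\delta^2|h_\nu|/16$.

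Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and apply (9) with $\varepsilon=1$ and $\varpi(b)=\pi(\Gamma)\delta/m$. By Lemma 4.1,
$$\textstyle n\log4\ge\sum_i\log M_{t,i}(b)\ge\frac{\delta^2}8\sum_\nu^t|h_\nu|-C\log(2/\varpi(b)).$$
Summing over $\iota$ gives
$$\#\{\nu:k<t,\ \|e_\nu\|_\infty\ge4\delta\rho_\nu\}\le C\delta^{-2}\big(\ell(\Gamma)+\log(1/\delta)\big). \tag{21}$$
Here $C$ is a.s. finite and does not depend on $t$, on $\delta$ or on the accurate model $\Gamma$.

*2) Stability.* For each dyadic $\delta$, choose $\Gamma$ with $\|\Gamma-\Theta\|_1\le\delta$. The bound (21) is then independent of $t$. Hence $e_\nu=o(\rho_\nu)$.

For each agent, $\rho_{k,i}$ is nondecreasing and tends to infinity. By (2) and $\|B^{-1}\|_1<\infty$,
$$\|\varphi_{k,i}\|_\infty\le C\Big(1+\max_{l\le k}\|e_{l,i}\|+\max_{l\le k}\|w_{l,i}\|\Big)=o(\rho_{k,i}).$$
By the definition of $\rho_\nu$, this forces $\rho_\nu=d_k$ eventually. The first assertion and (10) follow.

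*3) Proof of (11).* Discard finitely many early terms and take $t$ large. Each remaining term of (11) satisfies $4\delta d_k\le\|e_\nu\|_\infty<8\delta d_k$ for some dyadic $\delta\in[d_t^{-6},1/2]$. The model defining $\ell_t^*$ is $(\delta,t)$-accurate for all these $\delta$. By (21), the terms belonging to one $\delta$ sum to at most
$$64m\delta^2d_t^2\cdot C\delta^{-2}(\ell_t^*+6\log d_t).$$
There are $O(\log d_t)$ values of $\delta$, which proves (11). ∎

## Appendix C. Proof of Lemma 4.4

Let $Z_\nu=\sum_\alpha\pi(\alpha)\exp T_\nu(\alpha)$ and $Z(t)=Z_{(t,1)}$. Fix a small $\eta>0$.

*1) Upper bound on $Z(t)$.* Let $p_\nu(\alpha)=\pi(\alpha)\exp T_\nu(\alpha)/Z_\nu$, and define
$$V_\nu=\sum_\alpha p_\nu(\alpha)\|v_\nu(\alpha)\|^2,\qquad f_\nu=\sum_\alpha p_\nu(\alpha)v_\nu(\alpha)-v_\nu(0).$$
By (7), $\hat p_\nu/p_\nu=1+O(d_k^{-3})$ uniformly in $\alpha$. The Cauchy–Schwarz inequality gives
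$$\|f_\nu\|\le Cd_k^{-3}\sqrt{V_\nu},\qquad \|v_\nu(0)\|\le C\sqrt{V_\nu}.$$

Put $x=v_\nu(0)^\top\xi_\nu$, and let $\nu+$ be the successor of $\nu$. By (5), $Z_{\nu+}/Z_\nu=1+x+f_\nu^\top\xi_\nu-V_\nu/d_k$. Concavity of the logarithm and $|x|\le1/2$ give
$$\log\frac{Z_{\nu+}}{Z_\nu}-\log(1+x)\le\frac{f_\nu^\top\xi_\nu-V_\nu/d_k}{1+x}\le f_\nu^\top\xi_\nu+2|x|\,|f_\nu^\top\xi_\nu|-\frac{2V_\nu}{3d_k}.$$

By (10), the middle term is at most $CV_\nu d_k^{-3}\|\xi_\nu\|^2=o(V_\nu/d_k)$. For large $k$, also
$$f_\nu^\top\xi_\nu\le f_\nu^\top\omega_\nu+\eta\|e_\nu\|^2+\|f_\nu\|^2/\eta.$$
Since $\|f_\nu\|\le2\sqrt m\,d_k^{-4}\le d_k^{-1}$, (9) gives $\sum_\nu^tf_\nu^\top\omega_\nu\le\sum_\nu^t\|f_\nu\|^2+O(1)$. As $\|f_\nu\|^2=o(V_\nu/d_k)$, the fee absorbs all terms involving $f_\nu$. The terms $\log(1+x)$ sum to $\sum_i\log M_{t,i}(0)\le n\log4$. Hence
$$\log Z(t)\le\eta R_t+O(1). \tag{22}$$

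*2) Lower bound on $Z(t)$.* Fix a rational $\kappa$ with $\sigma^2<1/\kappa<\sigma^2+\varepsilon/2$. Take $\eta$ so small that $(1+\eta)^3\sigma^2+4\eta\le1/\kappa$. Write $v=v_\nu(\Gamma,\kappa)$.

Both $v$ and $v^\top\xi_\nu$ tend to zero uniformly in $\Gamma$. For small $|x|$ we have $\log(1+x)\ge x-(1+\eta)x^2/2$. Using this and (10), for all large $k$ and all $\Gamma$,
$$\psi_\nu(\Gamma,\kappa)\ge v^\top e_\nu+v^\top\omega_\nu-\frac{(1+\eta)^2}2(v^\top\omega_\nu)^2-\eta\|v\|^2-\eta\|e_\nu\|^2.$$
The early times contribute $O(1)$ uniformly in $\Gamma$.

Average over $Q_t$. Apply Lemma 4.2 to the family indexed by $t$, with weights $1/(t^2+t)$, vectors $\mathbb E_{Q_t}v$ and matrices $\mathbb E_{Q_t}vv^\top$. These are $\mathscr H_\nu$-measurable because $Q_t$ is deterministic. We obtain
$$\textstyle\mathbb E_{Q_t}\sum_\nu^t\psi_\nu\ge\mathbb E_{Q_t}\sum_\nu^t\big(v^\top e_\nu-\frac1{2\kappa}\|v\|^2\big)-\eta R_t-O(\log t).$$

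The summand equals $\frac\kappa2\|e_\nu\|^2-\frac1{2\kappa}\|v-\kappa e_\nu\|^2$. Clipping is $1$-Lipschitz, so (10) gives, for large $k$,
$$\|v-\kappa e_\nu\|\le\kappa\|(\Gamma-\Theta)^\top\varphi_\nu\|+\kappa\|e_\nu\|\,1\{\kappa\|e_\nu\|_\infty>d_k^{-4}\}.$$
Finally, $\log Z(t)\ge\sum_\nu^t\psi_\nu(\Gamma,\kappa)-\ell(\Gamma)+\log\pi'(\kappa)$ for every $\Gamma$. Combining these bounds with (11) and (22) gives
$$\textstyle(\frac\kappa2-2\eta)R_t\le\mathbb E_{Q_t}\ell(\Gamma)+\kappa\,\mathbb E_{Q_t}\sum_\nu^t\|(\Gamma-\Theta)^\top\varphi_\nu\|^2+O(\Delta_t).$$
For sufficiently small $\eta$, this proves the lemma. ∎

## Appendix D. Proof of Lemma 4.5

*1) Description length.* We have $\log(1/\mu(x))\le(1+\varepsilon)\log x+C_\varepsilon$. Let $\Gamma$ have nonzero entries $\pm n_l/\sqrt N$ at positions $j_1<j_2<\cdots$. Its gaps are $g_l=j_l-j_{l-1}$, with $j_0=0$. For any $p\ge1$,
$$\log g_l\le2\log(1+j_l/p)+g_l(1+j_l/p)^{-2}.$$
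The last terms sum to at most $\sum_{j\ge1}(1+j/p)^{-2}\le p$. Therefore
$$\ell(\Gamma)\le(1+\varepsilon)\sum_l\log n_l+C_\varepsilon\Big(\log N+p+\sum_l\log(3+j_l/p)\Big). \tag{23}$$

*2) Random rounding.* Define $Q_t$ as follows. For $j\le2m^2t$, round $\Theta'_j$ independently and without bias to a neighboring point of $N^{-1/2}\mathbb Z$. Set the other entries to zero.

Then $\Gamma_j\ne0$ with probability $\min(1,x_j)$, and $\operatorname{Var}\Gamma_j\le\min(1,x_j)/N$. Jensen's inequality gives $\mathbb E\log(1+\sqrt N|\Gamma_j|)\le\log(1+x_j)$. By (23),
$$\mathbb E_{Q_t}\ell\le(1+\varepsilon)H+C_\varepsilon(S+\log N).$$
Each coordinate of the regressor has total energy at most $E_t$ before time $t$. By independence of the roundings,
$$\textstyle\mathbb E_{Q_t}\sum_\nu^t\|(\Gamma-\Theta)^\top\varphi_\nu\|^2\le\sum_\nu^t\|(\Theta'-\Theta)^\top\varphi_\nu\|^2+KE_t/N.$$
Lemma 4.4 now gives (12).

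*3) Bounds on $\Delta_t$.* Fix the sample path, put $\delta=d_t^{-6}$, and round $\Theta$ as above. Each coordinate of $(\Gamma-\Theta)^\top\varphi_\nu/\rho_\nu$ is a sum of independent centered terms bounded by $N^{-1/2}$. Its variance is at most $\|\Theta\|_1N^{-1/2}$. By Bernstein's inequality, it exceeds $\delta$ in modulus with probability at most
$$2\exp\big(-\delta^2\sqrt N/(2\|\Theta\|_1+1)\big).$$

Take $\sqrt N=\lceil Cd_t^{12}\log t\rceil$ with $C$ large. A union bound over the $nmt$ coordinates shows that $\Gamma$ is $(\delta,t)$-accurate with probability greater than $1/2$. By Markov's inequality,
$$\ell_t^*\le2\,\mathbb E\ell=O(\sqrt N\log t)=O(\log^{10}t).$$
Hence $\Delta_t=O(\log^{12}t)$.

Under (13), keep the first $J=O((\log d_t)^{1/\gamma})$ entries, so that the rest have $\ell^1$ norm at most $\delta/2$. Round them to a mesh $N^{-1/2}$ with $N=\lceil(2J/\delta)^2\rceil$. The result is within $\delta$ of $\Theta$ in $\ell^1$, and (23) gives $\ell_t^*=O(J\log d_t)$. Hence $\Delta_t=o(\log^{3/2}t)$. ∎

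## Appendix E. Proof of Lemma 4.6

*1) Small regret implies regular data.* Consider the sums
$$\sum_{k<t}w_{k-q,i}^{[\iota]}w_{k-q',i}^{[\iota']},\qquad \sum_{k<t}w_{k-q,i}^{[\iota]}r_{k-q',i}^{[\iota']},\qquad 0\le q,q'\le t/2+1.$$
The first is a quadratic form whose matrix has operator norm at most $1$ and squared Frobenius norm at most $t$. By the Hanson–Wright inequality [26], it deviates from its mean by more than $x$ with probability at most $2\exp(-c_1\min(x^2/t,x))$, where $c_1>0$ depends only on $\sigma$. The second is a centered Gaussian with variance $O(t)$.

By the Borel–Cantelli lemma, a.s. all these sums are uniformly within $O(\sqrt{t\log t})$ of their means. The only nonzero means are $\sigma^2(t-1-q)$, which occur in the first sum when $(q,\iota)=(q',\iota')$. The same estimate shows that independent random signs are a.s. rich.

Take $X,X'$ as in (15), or $X$ as in (14) and $X'=0$. Put $X''=zX+X'$. By (2),
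$$Xy+X'r=Xw+X''r+zXe.$$
Since $\|X\|_1^2+\|X''\|_1^2\le2m^2p_t(\|X\|_2^2+\|X''\|_2^2)$ and $p_t\sqrt{t\log t}=o(t)$, we have, uniformly in $X$ and $X'$,
$$|Xw+X''r|_t^2\ge\tfrac13\sigma^2nt\|X\|_2^2+|X''r|_t^2-o(t)(\|X\|_2^2+\|X''\|_2^2).$$

If $R_t\le\beta_t$, then $|zXe|_t^2\le m^2p_t\beta_t\|X\|_2^2=o(t)\|X\|_2^2$, and also $|y|_t=O(\sqrt t)$. With $X'=0$ we obtain (14). For a rich reference, the inequality $\|X\|_2^2+\|X'\|_2^2\le3(\|X\|_2^2+\|X''\|_2^2)$ gives (15).

*2) Change of measure.* Let $\mathbb P_\Theta$ be the law of the seed and the outputs. Let $\mathbb P_0$ be the law under which the vectors $y_{k+1,i}-r_{k,i}$ are i.i.d. $\mathcal N(0,\sigma^2I)$ and independent of the seed. It does not depend on the plant. The likelihood ratio up to time $t$ satisfies
$$\log\frac{d\mathbb P_\Theta}{d\mathbb P_0}=\frac{R_t+2\sum_\nu^te_\nu^\top\omega_\nu}{2\sigma^2}.$$

Let $\mathcal E_t(\Theta)$ be the event that the data are regular, that $\Theta\in\mathcal S_t$, and that this logarithm is at most $(1+\varepsilon/2)\beta_t/(2\sigma^2)$. By Fubini's theorem and (16),
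$$\int\mathbb P_\Theta(\mathcal E_t(\Theta))\,d\Pi\le\exp\Big(\frac{(1+\varepsilon/2)\beta_t}{2\sigma^2}\Big)\,\mathbb E_0\big[1_{\text{regular}}\,\Pi(\mathcal S_t)\big]\le\exp\Big(-\frac{\varepsilon\beta_t}{4\sigma^2}\Big).$$
These bounds are summable. So for $\Pi$-almost every $\Theta$, a.s. only finitely many $\mathcal E_t(\Theta)$ occur. By part 1 and (3), a.s. for all large $t$, the inequality $R_t\le\beta_t$ implies $\mathcal E_t(\Theta)$. Hence $R_t>\beta_t$ eventually. ∎
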